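# The phase diagram of tuning-free IF-PCA in the sparse Rare/Weak model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influential Features PCA (IF-PCA) is a tuning-free method for subject clustering. It normalizes each feature, computes Kolmogorov–Smirnov scores, applies Efron's null correction, sets a threshold by Higher Criticism, and runs PCA on the retained features. The known phase diagrams concern a simplified procedure that keeps only the last of these ingredients. We ask how the complete procedure behaves, and in particular whether stronger signals always help it.

We work in the balanced two-class Gaussian Rare/Weak model, with $p^\theta$ subjects and about $p^{1-\beta}$ useful features of strength $p^{-\alpha}$, where $0<\theta<1$ and $1/2<\beta<1$. Off finitely many lines in the $(\beta,\alpha)$ plane, we find the limit law of the clustering error. The limit need not be monotone: as the signals grow, it can pass from $1/2$ to $0$ and back to $1/2$. On open sets of parameters there is no sharp transition. There, Higher Criticism retains $p^V$ features with $V$ asymptotically uniform on $(\theta,1)$, and the success probability has a limit strictly between $0$ and $1$. In the same model, we find the exact boundary for PCA after the best screening rule based on the histograms of the normalized features.

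## 1 Introduction

We study subject clustering: $n$ subjects from two unknown classes are measured on $p\gg n$ features, and only a few features carry information about the classes. IF-PCA, introduced by Jin and Wang [14], has two steps.

- *IF-step.* Normalize the features and compute their Kolmogorov–Smirnov (KS) scores. Standardize the scores by Efron's null correction [9], and keep the top features, with a cutoff given by the Higher Criticism Threshold (HCT).
- *Clustering-step.* Apply $k$-means to the leading left singular vector of the retained data.

Chen, Jin and Ke [2] call this the *orthodox* IF-PCA. They find it competitive on microarray and single-cell data, and they combine its IF-step with other clustering methods, such as a variational auto-encoder (IF-VAE). The procedure also initializes the recent iterative method of [17].

The theory in [2], like that of Jin, Ke and Wang [13], treats a different procedure. It skips normalization, replaces KS scores by $\chi^2$ scores, drops the correction, and uses a deterministic threshold. The consistency theory in [14] does treat KS scores, but for deterministic thresholds and asymmetric mixtures; the analysis of HCT is deferred there to a separate manuscript, which we have not seen. For classification, optimality of HC thresholding is studied in [7, 18]. This leaves two questions.

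- What is the limiting error of the orthodox IF-PCA in the model of [2]? Does it decrease as the signals become stronger?
- If something is lost relative to the simplified procedure, which ingredient is responsible?

We answer both in the *more sparse case* $1/2<\beta<1$, which is where feature selection matters in [2]. Theorem 3.3 gives the limiting error off finitely many lines. It shows the following.

- *Stronger signals can destroy consistency.* Useful features inflate the standard deviation in Efron's correction. Since the null law of the KS score has its median below its mean, this creates a false peak of Higher Criticism in the bulk. HCT may then keep a constant fraction of all features.
- *There need not be a sharp transition.* When no peak stands above the noise, the logarithm of the number of retained features is asymptotically uniform. The limiting error is then piecewise linear in $(\alpha,\beta)$. It can be positive where classical PCA is consistent.
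- *Marginal screening of normalized data has its own boundary.* No choice of score or threshold takes PCA beyond it, although screening pairs of normalized features recovers the boundary of [2] (Theorem 3.1).

Several ingredients are known. Verzelen and Arias-Castro [22] obtain the signal scale $n^{-1/8}$ for coordinatewise moment tests in symmetric mixtures with unknown covariance. The Ornstein–Uhlenbeck description of Higher Criticism under the null comes from [3, 12, 6], and uniformity of the location of the maximum of a mixing stationary process is studied in [20]. The median–mean inequality for convex functions of Gaussian vectors is due to Kwapień [16]. Pairwise screening is an instance of correlation screening [11] and is related to covariance thresholding [4]. Our main technical additions are a finite-sample smoothness bound for the null law of the KS score, and a proof that PCA followed by $k$-means is no better than guessing after a data-dependent selection with too little signal.

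## 2 Models and methods

### 2.1 The Rare/Weak model

As in [2], the data matrix is
$$X=[x_1,\dots,x_p]=Y\mu'+Z\in\mathbb R^{n\times p}.$$
The labels $Y_i$ are uniform on $\{-1,1\}$, and the entries of $Z$ are $N(0,1)$. Each $\mu(j)$ equals $0$, $\tau$, $-\tau$ with probabilities $1-\epsilon$, $\epsilon/2$, $\epsilon/2$. All these variables are independent. Throughout the paper,
$$n=\lfloor p^\theta\rfloor,\quad \epsilon=p^{-\beta},\quad \tau=p^{-\alpha},\qquad 0<\theta<1,\quad \tfrac12<\beta<1,\quad \alpha>0,\tag{2.1}$$
with $(\theta,\beta,\alpha)$ fixed and $p\to\infty$. Let $S$ be the support of $\mu$, whose elements are the *useful* features, and let $s=p\epsilon$. For $\hat Y\in\{-1,1\}^n$, define
$$\mathrm{err}(\hat Y)=\min_\pm n^{-1}\#\{i:\hat Y_i\ne\pm Y_i\}=\tfrac12\big(1-|\hat Y'Y|/n\big),\qquad \mathrm{Hamm}(\hat Y)=E\,\mathrm{err}(\hat Y).$$

We write $\Phi,\varphi$ for the standard normal CDF and density, $c,C$ for positive constants, and $L_p$ for a quantity bounded by a power of $\log p$. "W.h.p." means with probability $1-o(1)$.

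### 2.2 The orthodox IF-PCA

Let $\bar x_j$ be the mean of $x_j$, let $\hat\sigma_j^2=\|x_j-\bar x_j\mathbf 1\|^2/n$, and put $w_j=(x_j-\bar x_j\mathbf 1)/\hat\sigma_j$ and $W=[w_1,\dots,w_p]$. With $F_w$ the empirical CDF of the entries of $w$, the KS score is
$$\phi_j=\sqrt n\,\sup_x|F_{w_j}(x)-\Phi(x)|.$$
Let $G$ be its exact CDF for a useless feature, with mean $\mu_0$ and standard deviation $\sigma_0$, and put $\bar G=1-G$. Let $\mu^*,\sigma^*$ be the empirical mean and standard deviation of $\phi_1,\dots,\phi_p$. The corrected $p$-values are
$$\pi_j=\bar G(a(\phi_j)),\qquad a(t)=\mu_0+\sigma_0(t-\mu^*)/\sigma^*.\tag{2.2}$$
This is the calibration of [14, Section 1.3], in which the null law is matched in mean and variance to the observed scores. (In [2], one symbol is used both for the reference CDF of the KS test and for the CDF that gives the $p$-values. We follow [14] for both.)

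Sort the $p$-values increasingly. The HC score of [2, 14] can be written as
$$HC_j=H(j,D_j),\qquad D_j=j-p\pi_{(j)},\qquad H(j,D)=\frac{D}{\sqrt{j+\sqrt n\,D^+}}.\tag{2.3}$$
Call $j$ *admissible* if $j<p/2$ and $\pi_{(j)}>\log(p)/p$.

- (IF-step). Let $\hat m$ maximize $HC_j$ over admissible $j$, with $\hat m=p$ if there are none. Let $\hat S$ contain the $\hat m$ features with the largest scores.
- (Clustering-step). Let $\xi$ be the first left singular vector of $W_{\hat S}$. Output the optimal 2-means partition of its entries.

Denote the output by $\hat Y^{\rm orth}$. Classical PCA is the clustering-step with all features retained.

### 2.3 Marginal and pairwise IF-steps

The *histogram* of feature $j$ is the vector of sorted entries of $w_j$. Let $\mathcal H$ be the $\sigma$-field generated by all $p$ histograms. An IF-step is *marginal* if its output $\hat S$ is nonempty and $\mathcal H$-measurable. This allows any normality score, any null correction, and any threshold computed from the scores. The table lists the IF-steps we use. Each keeps all features if it would otherwise keep none.

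| IF-step | Feature $j$ is retained if | Marginal |
|---|---|---|
| Orthodox | $\phi_j$ is among the $\hat m$ largest scores | Yes |
| Fixed-threshold | $\phi_j\ge\log p$ | Yes |
| Pairwise | $\max_{l\ne j}\lvert w_j'w_l\rvert\ge3\sqrt{n\log p}$ | No |

## 3 Phase transition for the orthodox IF-PCA

The lemmas and Theorem 3.2 are proved in the Appendix.

### 3.1 The KS scores

Normalization removes the excess variance of a useful feature, and the mixture has no skewness. The first visible effect is of order $\tau^4$, so we set
$$\Lambda=\sqrt n\,\tau^4 .$$

**Lemma 3.1.** *Under (2.1), the following hold.*

*(a) $G$ is continuous and $\bar G(t)\le Ce^{-ct^2}$ for $t\ge0$. It converges, with all moments, to a continuous CDF $G_\infty$ that is strictly increasing on $(0,\infty)$. The median $t_\infty$ of $G_\infty$ is strictly smaller than its mean $\mu_\infty$.*

*(b) For each $t_0>0$ there is a $C$ such that, for all large $p$ and all $t_0\le t<t'$,*
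$$\bar G(t)-\bar G(t')\le C(t'-t)\,\bar G(t)^{3/4}+Cp^{-10}.$$

*(c) W.h.p., $\phi_j\le C\sqrt{\log p}$ for all $j\notin S$, and $|\phi_j-c_p\Lambda|\le C\sqrt{\log p}$ for all $j\in S$. Here $c_p\to\|\Phi^{(4)}\|_\infty/12$.*

Part (b) is needed because HC reacts to perturbations of size $p^{-1/2}\ll n^{-1/2}$, which convergence to $G_\infty$ does not control.

By (c), the scores separate the useful features perfectly if $\alpha<\theta/8$. If $\alpha>\theta/8$, no marginal rule can find them.

**Lemma 3.2.** *Suppose (2.1) holds and $\alpha>\theta/8$.*

*(a) The total variation distance between the law of the $p$ histograms and their law when $\mu=0$ tends to $0$.*

*(b) For any marginal IF-step, put $m=|\hat S|$ and $k=|\hat S\cap S|$. W.h.p., $k\le\epsilon m\log p$, and $k\ge\epsilon m/\log p$ if $\epsilon m\ge\log p$.*

### 3.2 A lemma on post-selection PCA

Suppose we retain $m$ features, $k$ of them useful. The signal in $W_{\hat S}W_{\hat S}'$ has size $nk\tau^2$, and the centered noise has size $n+\sqrt{nm}$. The next lemma shows that this comparison survives selection. Put $\bar\tau=\max\{\tau,n^{-1/4}\}$. We say that $\mathrm{err}\to e$ *on an event* $E$ if $(\mathrm{err}-e)1_E\to0$ in probability.

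**Lemma 3.3.** *Assume (2.1) and fix $c>0$. Let $\hat S$ be a nonempty set determined by $\mathcal H$ and $\mu$, with $m=|\hat S|$ and $k=|\hat S\cap S|$.*

*(a) If $\alpha<\theta/4$, the clustering-step has $\mathrm{err}\to0$ on $\{k\tau^2\ge p^c(1+\sqrt{m/n})\}$.*

*(b) Any clustering rule that uses only $X_{\hat S}$ and independent randomness has $\mathrm{err}\to1/2$ on $\{k\bar\tau^2\le p^{-c}\}$.*

*(c) The clustering-step has $\mathrm{err}\to1/2$ on $\{k\bar\tau^2\le p^{-c}(1+\sqrt{m/n})\}$.*

### 3.3 Lower bound and achievability for marginal IF-steps

Introduce
$$\alpha^{\rm pca}=\frac{1+\theta-2\beta}4,\qquad \alpha^{\rm mar}=\max\Big\{\alpha^{\rm pca},\ \min\Big(\frac\theta8,\frac{1-\beta}2\Big)\Big\},\qquad \alpha^*=\min\Big(\frac\theta4,\frac{1-\beta}2\Big).$$
By Lemma 3.3 with $m=p$, classical PCA has limiting error $0$ for $\alpha<\alpha^{\rm pca}$ and $1/2$ for $\alpha>\alpha^{\rm pca}$. The curve $\alpha^*$ is the boundary attained by the simplified IF-PCA in [2]; we use it only as a benchmark. Note that $\alpha^{\rm mar}<\alpha^*$ for $1/2<\beta<1-\theta/4$.

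**Theorem 3.1** (Boundary for marginal screening). *Assume (2.1), and follow each IF-step by the clustering-step of Section 2.2.*

*(a) If $\alpha>\alpha^{\rm mar}$, every marginal IF-step gives $\mathrm{Hamm}\to1/2$.*

*(b) If $\alpha<\alpha^{\rm mar}$, the fixed-threshold IF-step gives $\mathrm{Hamm}\to0$.*

*(c) If $\alpha<\alpha^*$, the pairwise IF-step gives $\mathrm{Hamm}\to0$.*

*Proof.* (a) If $\alpha\le\theta/8$, then $\alpha>(1-\beta)/2$, so w.h.p. $k\bar\tau^2\le2s\tau^2\le p^{-c}$. If $\alpha>\theta/8$, Lemma 3.2(b) gives, w.h.p.,
$$k\bar\tau^2/\sqrt{m/n}\le\epsilon\bar\tau^2\sqrt{np}\,\log p\le p^{-c},$$
because $\alpha>\alpha^{\rm pca}$ and $\beta>1/2$. In both cases Lemma 3.3(c) applies.

(b) If $\alpha<\alpha^*$, then $s\tau^2\ge p^c(1+\sqrt{s/n})$, so the choice $\hat S=S$ succeeds by Lemma 3.3(a). If $\alpha<\theta/8$, the fixed threshold gives $\hat S=S$ w.h.p., by Lemma 3.1(c). If $\alpha\ge\theta/8$, then $\alpha<\alpha^{\rm pca}$. In that case no score passes the threshold w.h.p., and the method is classical PCA.

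(c) A useless $w_j$ is uniform on a sphere in $\mathbf 1^\perp$ and independent of the other columns. Hence $P(|w_j'w_l|\ge nt)\le2e^{-(n-1)t^2/2}$, and w.h.p. no useless feature is retained. W.h.p., all useful pairs satisfy $|w_j'w_l|=(1+o(1))n\tau^2+O(\sqrt{n\log p})$. Since $\alpha<\theta/4$, we get $\hat S=S$ w.h.p. ∎

### 3.4 The number of features retained by HCT

When $\alpha<\theta/8$, three effects compete for the maximum of HC.

- Null fluctuations have height $p^{o(1)}$. The term $\sqrt n\,D^+$ in (2.3) suppresses them for $j\ll n$.
- The useful features give a peak of height $b=\sqrt s\,n^{-1/4}$.
- The useful features inflate $(\sigma^*)^2$ by an amount of order $\delta=\epsilon\Lambda^2$. The correction then shrinks the scores toward the mean. Scores between the median and the mean move *up*, and their ranks are below $p/2$. This effect wins when $\sqrt p\,\delta\gg\max(1,b)$.

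The last condition is $\alpha<\alpha^E$, where
$$\alpha^E=\min\Big\{\frac{5\theta-2\beta}{32},\ \frac{1+2\theta-2\beta}{16}\Big\}<\frac\theta8 .$$
Also, $b\gg1$ exactly when $\beta<1-\theta/2$. We therefore define four regions, some of which may be empty for a given $\theta$.

- Region I: $\alpha>\theta/8$.
- Region II: $\alpha^E<\alpha<\theta/8$ and $\beta<1-\theta/2$.
- Region III: $\alpha^E<\alpha<\theta/8$ and $\beta>1-\theta/2$.
- Region IV: $\alpha<\alpha^E$.

**Theorem 3.2** (Behavior of HCT). *Assume (2.1) and consider the orthodox IF-step.*

*(a) In Regions I and III, $\log\hat m/\log p$ converges in law to the uniform distribution on $(\theta,1)$.*

*(b) In Region II, $\hat m\le4s\sqrt n$ w.h.p.*

*(c) In Region IV, $\hat m\ge c_0p$ w.h.p., for an absolute constant $c_0>0$.*

*Moreover, in Regions II–IV, $\hat S\supset S$ w.h.p.*

### 3.5 Phase transition

Write $[x]=\min\{1,\max\{0,x\}\}$ and
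$$\gamma=\frac{4(\alpha-\alpha^{\rm pca})}{1-\theta}=\frac{4\alpha+2\beta-1-\theta}{1-\theta}.$$

**Theorem 3.3** (Limiting error of the orthodox IF-PCA). *Assume (2.1), and let $(\beta,\alpha)$ lie in one of Regions I–IV, with $\gamma\ne0$ in Region IV. Then $2\,\mathrm{err}(\hat Y^{\rm orth})$ converges in law to $\mathrm{Bernoulli}(q)$, and so $\mathrm{Hamm}(\hat Y^{\rm orth})\to q/2$, where*
$$q=\begin{cases}[1+\gamma]&\text{in Region I},\\ 0&\text{in Region II},\\ [\gamma]&\text{in Region III},\\ 1\{\gamma>0\}&\text{in Region IV}.\end{cases}$$

*Proof.* Put $V=\log\hat m/\log p$. In Regions I and III, $V$ has a continuous limit law and $\hat m\ge n$ w.h.p. So we may ignore a small neighborhood of a critical value of $V$, and compare $k\tau^2$ with $\sqrt{\hat m/n}$ alone.

*Region I.* Put $v=2\beta+4\alpha-\theta$ and fix $\eta>0$. If $V<v-\eta$, Lemma 3.2(b) gives
$$k\bar\tau^2/\sqrt{\hat m/n}\le L_p\max\{p^{-\eta/2},p^{1/2-\beta}\},$$
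so Lemma 3.3(c) applies. If $V>v+\eta$, then $v<1$, which forces $\alpha<\theta/4$. Also $\epsilon\hat m\ge\epsilon\sqrt{n\hat m}\ge\tau^{-2}$. Lemma 3.2(b) now gives $k\tau^2/\sqrt{\hat m/n}\ge p^{\eta/2}/L_p$, and Lemma 3.3(a) applies. Hence $q=[(v-\theta)/(1-\theta)]=[1+\gamma]$.

In the other regions, $k=|S|\sim s$ and $\bar\tau=\tau$.

*Region II.* Here $1+\sqrt{\hat m/n}\le3b$ and $s\tau^2/b=\sqrt{s\Lambda}\ge p^c$, so $q=0$.

*Region III.* Here $k\tau^2/\sqrt{\hat m/n}\sim p^{1-\beta-2\alpha-(V-\theta)/2}$. The method succeeds for $V$ below $2+\theta-2\beta-4\alpha$ and fails for $V$ above it. The latter event has limiting probability $[\gamma]$.

*Region IV.* Here $\hat m\asymp p$, so the same ratio has order $p^{2(\alpha^{\rm pca}-\alpha)}$. ∎

We note three consequences.

- *Non-monotonicity.* Take $(\theta,\beta)=(0.4,0.75)$. The limiting error is $1/2$ for $\alpha>1/20$, is $0$ for $1/64<\alpha<1/20$, and is $1/2$ again for the strongest signals, $\alpha<1/64$. The simplified IF-PCA is consistent for all $\alpha<1/10$.
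- *Random success.* Take $(\theta,\beta,\alpha)=(0.6,0.55,0.08)$. Classical PCA is consistent, but the orthodox IF-PCA succeeds with limiting probability $0.45$.
- *Gain over PCA.* Among the parameters covered by the theorem, $q=0$ and $\gamma>0$ hold together only in Region II. This requires $1/2+\theta/4<\beta<1-\theta/2$, and hence $\theta<2/3$.

IF-VAE and the other variants in [2] share the orthodox IF-step, so part of the loss applies to them as well.

**Corollary 3.1.** *Assume (2.1) and $\alpha>\theta/8$. Any clustering rule that uses only the columns of $X$ retained by the orthodox IF-step satisfies*
$$\liminf_{p\to\infty}\mathrm{Hamm}\ge\frac12\Big[\frac{\beta+2\min(\alpha,\theta/4)-\theta}{1-\theta}\Big].$$

*Proof.* By Lemma 3.2(b), w.h.p. $k\bar\tau^2\le L_p\,p^{V-\beta-2\min(\alpha,\theta/4)}$. Apply Lemma 3.3(b) and Theorem 3.2(a). ∎

## 4 Discussions

The gap between the orthodox and the simplified IF-PCA has three separate sources.

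- Efron's correction causes Region IV. With $a(t)=t$ in (2.2), equation (A.7) below holds with $\delta=0$, and Theorems 3.2–3.3 hold with $\alpha^E$ replaced by $0$.
- HCT causes the randomness in Regions I and III. A fixed threshold removes it and attains $\alpha^{\rm mar}$.
- Marginal screening causes the gap between $\alpha^{\rm mar}$ and $\alpha^*$. Pairwise screening closes it using only $W$.

These results are asymptotic and concern a balanced Gaussian model. They do not contradict the empirical findings of [2, 14], where the correction addresses a real mismatch of the null law. We have not treated $\beta\le1/2$, unbalanced classes, or the median/MAD correction mentioned in [14]. Nor have we treated the boundary lines. These include $\alpha=\theta/8$, near which useful and useless scores overlap, the situation for which HCT was designed.

## Appendix: Proofs

Let $\ell=\sum_iY_i$. To prove a statement w.h.p., it suffices to prove it given $\ell$, uniformly over $|\ell|\le K\sqrt n$, for each fixed $K$. Each such value has probability at least $c/\sqrt n$. Hoeffding's inequality therefore gives, for fixed $y\in\{-1,1\}^n$,
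$$P(|y'Y|\ge\eta n\mid\ell)\le C\sqrt n\,e^{-\eta^2n/2}.\tag{A.1}$$
We also use two symmetries.

- (S1) Given $(Y,\mu)$, the columns are independent, and the law of each histogram depends on $Y$ only through $\ell$.
- (S2) Given $(\mathcal H,Y,\mu)$, the useless $w_j$ are independent uniform permutations of their histograms.

### A.1 Proof of Lemma 3.1

**Parts (a) and (c).** Averaging over $Y$, a useful column has iid entries with CDF $M(x)=\frac12\Phi(x-\tau)+\frac12\Phi(x+\tau)$. A useless column corresponds to $\tau=0$. Put $\sigma^2=1+\tau^2$. The triangle inequality gives
$$\Big|\phi_j-\sqrt n\,\|M-\Phi(\cdot/\sigma)\|_\infty\Big|\le\sqrt n\,\|F_{x_j}-M\|_\infty+C\sqrt n\min\{1,|\bar x_j|+|\hat\sigma_j^2-\sigma^2|\}.$$
By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, the right side exceeds $t$ with probability at most $Ce^{-ct^2}$. With $\zeta\sim N(0,1)$ we have $\Phi(x/\sigma)=E\Phi(x+\tau\zeta)$, so Taylor expansion gives
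$$M(x)-\Phi(x/\sigma)=-\tau^4\Phi^{(4)}(x)/12+O(\tau^6)$$
uniformly in $x$. This proves (c) and the tail bound. The event $\phi_j=t$ forces some entry of $w_j$ into a finite set, so $G$ is continuous.

By [8], under the null $\sqrt n(F_w-\Phi)$ converges weakly to a continuous centered Gaussian process with covariance $\Phi(x\wedge y)-\Phi(x)\Phi(y)-\varphi(x)\varphi(y)(1+xy/2)$. Let $G_\infty$ be the law of its sup norm. The moments converge by the tail bound.

A centered Gaussian measure on a separable Banach space charges every ball around $0$. Hence $0<G_\infty(t)<1$ for $t>0$, while $G_\infty(0)=0$. Ehrhard's inequality [10] says that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. So $\Phi^{-1}\circ G_\infty$ is concave on $(0,\infty)$, and it is therefore an increasing bijection onto $\mathbb R$. Its inverse $f$ is convex, and it is not affine because it is positive and nonconstant. As $f(\zeta)$ has law $G_\infty$, Jensen's inequality gives $\mu_\infty=Ef(\zeta)>f(0)=t_\infty$. This is the argument of [16].

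**Part (b).** Let $w$ be the normalization of $z\sim N(0,I_n)$. It is uniform on the sphere $\mathbb S=\{w\perp\mathbf 1:\|w\|^2=n\}$. Since $\|w-z\|^2=n\bar z^2+n(\hat\sigma-1)^2$, the variable $\|w-z\|$ has sub-Gaussian tails uniformly in $n$. Consequently, for each Lipschitz $f$,
$$n^{-1/2}\sum_i\{f(w_i)-Ef(\zeta)\}\ \text{ has sub-Gaussian tails uniformly in }n.\tag{A.2}$$
Put $\Delta_w(x)=\sqrt n(F_w(x)-\Phi(x))$ and $\phi^+=\sup_x\Delta_w(x)$. The supremum is attained at a coordinate of $w$. By the symmetry $w\mapsto-w$, it suffices to bound $P(t<\phi^+\le t')$.

*Step 1: localization.* For an integer $r$ with $|r|\le2\log p$, let $A_r(t)=\{\sup_{|x-r|\le1}\Delta_w(x)>t\}$. We claim that
$$P(A_r(t_0))\le Ce^{-cr^4}.\tag{A.3}$$
We may assume $|r|$ is large. With $y=\bar z+\hat\sigma x$,
$$\Delta_w(x)=\sqrt n\{F_z(y)-\Phi(y)\}+\sqrt n\{\Phi(y)-\Phi(x)\}.$$
Outside an event of probability $Ce^{-cr^4}$ we have $\|w-z\|\le r^2$. Then $|y-x|\le r^2(|r|+2)/\sqrt n\le1$, and the second term is at most $r^2(|r|+2)\varphi(|r|-2)\le t_0/2$.

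The first term is a uniform empirical process $\mathbb U_n$, evaluated in a tail of mass at most $r^{-4}$. Since $\mathbb U_n(u)/(1-u)$ is a martingale, the maximal form of Bernstein's inequality gives
$$P\Big(\sup_{u\le r^{-4}}|\mathbb U_n(u)|>t_0/2\Big)\le2e^{-c\min(r^4,\sqrt n)}.$$
The upper tail is symmetric, and (A.3) follows.

*Step 2: a flow on $\mathbb S$.* Suppose $r\ge0$. Fix a smooth $v$, compactly supported in $(-\infty,-2)$, with $Ev(\zeta)=4$ and $E\zeta v(\zeta)=1$. Put
$$e_0=n^{-1}\sum_iv(w_i),\qquad e_1=n^{-1}\sum_iw_iv(w_i).$$
Let $\chi\in[0,1]$ be a smooth function of $(e_0,e_1)$. Take it equal to $1$ when both coordinates are within $1/8$ of the target $(4,1)$, and equal to $0$ unless both are within $1/4$. Define
$$\Xi_i(w)=n^{-1/2}\chi\cdot\{v(w_i)-e_0-e_1w_i\}.$$
This vector field is tangent to $\mathbb S$, and
$$\Xi_i(w)\le-n^{-1/2}\chi\qquad\text{whenever }|w_i-r|\le2.\tag{A.4}$$
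For $r<0$, use $v(-\cdot)$ and the target $(4,-1)$; then (A.4) again holds.

The vector in braces is the spherical gradient of $\sum_i\tilde v(w_i)$, where $\tilde v'=v$. Its divergence on $\mathbb S$ is
$$\sum_iv'(w_i)\Big(1-\frac{1+w_i^2}n\Big)-\frac{n-2}n\sum_iw_iv(w_i).$$
Its norm is $O(\sqrt n)$, and $\|\nabla\chi\|=O(n^{-1/2})$. Therefore
$$\operatorname{div}\Xi=\chi\,n^{-1/2}\sum_i\{v'(w_i)-w_iv(w_i)\}+O(n^{-1/2}).$$
Since $E\{v'(\zeta)-\zeta v(\zeta)\}=0$, (A.2) gives $E|\operatorname{div}\Xi|^8\le C$.

Let $\Psi_u$, $u\ge0$, be the flow of $\Xi$. By (A.4), $F_w(x)$ is nondecreasing along the flow for $|x-r|\le1$. So $\Psi_uA_r(t)\subset A_r(t)$ for every $t$. The flow also preserves the order of the coordinates, because they solve a common scalar differential equation.

*Step 3: the bound.* Let $\Omega$ be the event that $\|w\|_\infty\le\log p$ and that, for both choices of $v$, the pair $(e_0,e_1)$ is within $1/16$ of its target. Then $P(\Omega^c)=O(p^{-10})$. Let $B_r$ be the part of $\Omega$ where $t<\phi^+\le t+h$ and the supremum is attained at a coordinate in $[r-\frac12,r+\frac12]$.

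Put $u_r=2h/\varphi(|r|+1)$ and start the flow in $B_r$. If $h$ is small enough (depending on $p$), then up to time $u_r$ we have $\chi=1$, and the maximizing coordinate stays in $[r-1,r+1]$. It moves left by at least $u_r/\sqrt n$, so the value of $\Delta_w$ at that coordinate increases by at least $2h$.

Thus the disjoint union $E=B_r\cup A_r(t+h)$ satisfies $\Psi_{u_r}E\subset A_r(t+h)$. Also $\Psi_uE\subset A_r(t)$ for all $u$. Liouville's formula and Hölder's inequality give
$$P(B_r)\le P(E)-P(\Psi_{u_r}E)=-\int_0^{u_r}\!\!\int_{\Psi_uE}\operatorname{div}\Xi\,dP\,du\le Cu_rP(A_r(t))^{7/8}.$$
By (A.3) and $P(A_r(t))\le\bar G(t)$, the right side is at most $Ch\,\bar G(t)^{3/4}e^{(|r|+1)^2/2-cr^4}$. Sum over $r$, then over a fine partition of $(t,t']$, and finally add $P(\Omega^c)$. ∎

### A.2 Proof of Lemma 3.2

Let $Q_0=N(0,\sigma^2I_n)$ with $\sigma^2=1+\tau^2$. Under $Q_0$, the histogram has its null law. Let $\bar Q$ be the law of $x=\tau Y+z$, and let $Q_\ell$ be its law given $\ell$. Then $\log(d\bar Q/dQ_0)=\sum_i\lambda(x_i)$, where
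$$\lambda(y)=\log\cosh(\tau y)-\frac{\tau^2}2-\frac{\tau^2y^2}{2\sigma^2}+\log\sigma,\qquad|\lambda(y)|\le C\tau^4(1+y^4).$$
The truncation $\tilde\lambda(y)=\lambda(y)1\{|y|\le\log p\}$ is bounded by $L_p\tau^4$ and satisfies $E_{Q_0}e^{\tilde\lambda}=1+O(p^{-10})$. So its mean is $O(L_p\tau^8+p^{-10})$ under both $Q_0$ and $\bar Q$. Since $\Lambda\le p^{-c}$, Hoeffding's inequality gives a set $\mathcal A$, of probability $1-O(p^{-5})$ under both laws, on which
$$\|x\|_\infty\le\log p,\qquad\sum_i\lambda(x_i)=o(1),\qquad\Big|\sum_i\tanh(\tau x_i)\Big|\le\tau\sqrt n\log p=o(\sqrt n).$$

By Bayes' formula, $dQ_\ell/d\bar Q=P(\sum Y_i=\ell\mid x)/P(\sum Y_i=\ell)$. Given $x$, the $Y_i$ are independent with means $\tanh(\tau x_i)$. We use the local limit theorem (see [19]): a sum $T$ of independent Bernoulli variables with standard deviation $\varsigma$ satisfies
$$\sup_{i\in\mathbb Z}\big|\varsigma P(T=i)-\varphi((i-ET)/\varsigma)\big|\le C/\varsigma.$$
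It shows that $dQ_\ell/d\bar Q=1+o(1)$ on $\mathcal A$, uniformly for $|\ell|\le K\sqrt n$. Also $Q_\ell(\mathcal A^c)\le C\sqrt n\,p^{-5}$.

Given $\ell$, a useful column has law $Q_1=(Q_\ell+Q_{-\ell})/2$. We have shown that, uniformly over events $E$,
$$Q_1(E)=(1+o(1))Q_0(E)+O(p^{-4}).$$
Let $R$ be the likelihood ratio of the histogram under $Q_1$ and $Q_0$. Taking $E=\{R>2\}$ and $E=\{R<1/2\}$ shows that both events have probability $O(p^{-4})$ under both laws.

By (S1), given $\ell$, the pairs consisting of $1\{j\in S\}$ and the $j$th histogram are iid. Each histogram has density $1+\epsilon(R-1)$ relative to the null. Its squared Hellinger distance from the null is therefore $O(\epsilon^2+p^{-4})=o(1/p)$, which proves (a).

Given $\ell$ and $\mathcal H$, the indicators $1\{j\in S\}$ are independent, with means $\epsilon R_j/(1-\epsilon+\epsilon R_j)$. W.h.p. all these means lie in $[\epsilon/2,2\epsilon]$. The set $\hat S$ is fixed by the conditioning, so (b) follows from the inequalities of Markov and Chebyshev. ∎

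### A.3 Proof of Lemma 3.3

W.h.p., $\hat\sigma_j=1+o(1)$ and $\|w_j\|_\infty\le\log p$ for all $j$. Gaussian concentration and a union bound also give $\|Z_T\|\le C(\sqrt n+\sqrt{|T|\log p})$ simultaneously for all sets $T$.

Take $T=\hat S\cap S$, and let $\tilde Y$ be $Y$ minus its mean. Then
$$W_T=\tilde Y\nu'+E_T,\qquad\|\nu\|^2\sim k\tau^2,\qquad\|E_T\|\le C(\sqrt n+\sqrt{k\log p}).\tag{A.5}$$
We work in $\mathbf 1^\perp$, which has dimension $d=n-1$. Write
$$W_{\hat S}W_{\hat S}'=W_TW_T'+N,\qquad N=\sum_{j\in\hat S\setminus S}w_jw_j'.$$
By (S2), $N$ is conditionally a sum of $m_0=m-k$ independent matrices, each with mean $(n/d)I$ and norm $n$. Put $y=\sqrt n\,\xi$.

**Part (a).** The matrix Bernstein inequality [21] gives, w.h.p.,
$$\|N-(nm_0/d)I\|\le C(\sqrt{nm\log p}+n\log p)=o(nk\tau^2).$$
Since $k\tau^2\ge p^c$ and $n\tau^2\ge\sqrt n$, (A.5) gives $\|W_TW_T'-\|\nu\|^2\tilde Y\tilde Y'\|=o(nk\tau^2)$. By the Davis–Kahan theorem, $\|y-Y\|^2=o(n)$ for a suitable sign of $\xi$.

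Let $f$ be the two-valued vector fitted by 2-means. By optimality $\|f-y\|\le\|Y-y\|$, so $\|f-Y\|^2=o(n)$. Hence $\operatorname{sgn}(f_i)=Y_i$ for all but $o(n)$ subjects.

**Part (b).** Condition on $\mu$, $\ell$ and the independent randomness. Fix a nonrandom $T\subset S$ with $|T|\le p^{-c}\bar\tau^{-2}\le\sqrt n$. Consider the data consisting of $X_T$, the useless columns, and the histograms of $S\setminus T$. These data determine $\hat S$, and they determine $\hat Y$ on the event $\{\hat S\cap S=T\}$. By (S1), the last two components are independent of $(Y,X_T)$.

Let $P'$ be the joint law of $Y$ and these data when $X_T$ is replaced by $Z_T$. Under $P'$ the data are independent of $Y$, and $E_{P'}(dP/dP')^2=e^{n|T|\tau^2}$. By Cauchy–Schwarz and (A.1),
$$P(\hat S\cap S=T,\ |\hat Y'Y|\ge\eta n)\le Cn^{1/4}\exp(np^{-c}/2-\eta^2n/4).$$
There are at most $p^{\sqrt n+1}=e^{o(n)}$ choices of $T$, so a union bound finishes the proof.

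**Part (c).** If $m\le np^c$, then $k\bar\tau^2\le p^{-c/3}$ and (b) applies. Suppose $m>np^c$. Then $k\le2\sqrt m$, so $m_0\sim m$. With $h=\sqrt{nm_0}$, (A.5) gives $\|W_T\|^2\le Cp^{-c/2}h$.

Let $\mathcal V$ be the span of the eigenvectors of $N$ with eigenvalue at least $\lambda_1(N)-p^{-c/4}h$. Since $\xi'N\xi\ge\lambda_1(N)-\|W_T\|^2$,
$$\operatorname{dist}(y,\mathcal V)^2\le Cnp^{-c/4}.\tag{A.6}$$

*Step 1: $\dim\mathcal V=o_P(n)$.* It suffices to show that the spectrum of $B=(N-(nm_0/d)I)/h$ converges to the semicircle law, which has no atoms. For iid entries this is the theorem of [1]. We check it for permuted columns by the usual resolvent argument, conditionally as in (S2).

Fix $z$ with $\operatorname{Im}z>0$, and put $\rho=n/h=O(p^{-c/2})$. Define
$$R=(B-z)^{-1},\quad R_j=(B-w_jw_j'/h-z)^{-1},\quad g=\frac{\operatorname{tr}R}d,\quad g_j=\frac{\operatorname{tr}R_j}d,\quad q_j=\frac{w_j'R_jw_j}n.$$
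Then $E(q_j\mid R_j)=g_j$ and $|g-g_j|\le C\rho/n$. As $\rho^2m_0=n$, the Efron–Stein inequality gives $\operatorname{Var}g\le C/n$.

The random transposition walk has spectral gap $2/n$ [5]. That is, for a uniformly permuted vector $w$,
$$\operatorname{Var}f(w)\le\frac1{4n}\sum_{i,i'}E|f(w)-f(w^{ii'})|^2,$$
where $w^{ii'}$ has entries $i$ and $i'$ exchanged. Such an exchange alters $nq_j$ by at most $L_p(1+|(R_jw_j)_i|+|(R_jw_j)_{i'}|)$. Hence $\operatorname{Var}(q_j\mid R_j)\le L_p/n$.

The Sherman–Morrison formula gives
$$1+zg=\frac\rho d\sum_j\Big(\frac{q_j}{1+\rho q_j}-g\Big)=\frac\rho d\sum_j\{q_j-g-\rho q_j^2+O(\rho^2)\}.$$
Taking expectations yields $1+zEg+(Eg)^2=o(1)$, uniformly in the conditioning. This equation characterizes the semicircle law.

*Step 2: vectors in $\mathcal V$ do not separate the classes.* By Sauer's lemma and Step 1, there are $e^{o(n)}$ sign vectors $\operatorname{sgn}(v-t\mathbf 1)$ with $v\in\mathcal V$ and $t\in\mathbb R$. By (S1), $\mathcal V$ is independent of $Y$ given $(\mu,\ell)$. By (A.1), all these sign vectors have inner product $o_P(n)$ with $Y$, uniformly.

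*Step 3: stability of 2-means.* Let the optimal centers for $y$ have distance $\Delta$ and midpoint $t$, so that $\hat Y=\operatorname{sgn}(y-t\mathbf 1)$. We need a lower bound on $\Delta$ and an upper bound on the number of entries near $t$.

The optimal between-cluster sum of squares is at most $n\Delta^2/4$. If the $i$th largest entry $y_{(i)}$ is positive, splitting off the top $i$ entries gives a between-cluster sum of squares of at least $iy_{(i)}^2$. Thus $y_{(i)}^2\le n\Delta^2/(4i)$, and likewise for the negative entries. Summing and using $\|y\|^2=n$ gives $\Delta^2\ge2/(1+\log n)$.

Next fix $\eta>0$. Let $J$ be the set of points of one cluster within $\eta\Delta$ of $t$. Moving $J$ to the other cluster, with the centers fixed, costs at most $2\eta\Delta^2|J|$. Recentering the enlarged cluster saves at least $|J|^2\Delta^2/(4n)$. Optimality forces $|J|\le8\eta n$.

Let $v$ be the projection of $y$ onto $\mathcal V$. By these two bounds and (A.6), $\hat Y$ and $\operatorname{sgn}(v-t\mathbf 1)$ differ in at most $16\eta n+C\eta^{-2}np^{-c/4}\log n$ places. Since $\eta$ is arbitrary, Step 2 gives $\hat Y'Y=o_P(n)$. ∎

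### A.4 Proof of Theorem 3.2

In Region I, Lemma 3.2(a) lets us assume $\mu=0$, and we then set $s_0=\delta=\Lambda=0$. In the other regions, condition on $S$, with $s_0=|S|\sim s$. Let $\phi_{(j)}$ be the $j$th largest score. The function $H(j,D)$ is increasing and $j^{-1/2}$-Lipschitz in $D$, and
$$\tfrac1{\sqrt2}\min\{D/\sqrt j,\ \sqrt D\,n^{-1/4}\}\le H(j,D)\le\min\{D/\sqrt j,\ \sqrt D\,n^{-1/4}\}\qquad(D\ge0).$$

**Preliminaries.** Since $s_0=o(\sqrt p)$, Lemma 3.1 gives
$$\mu^*-\mu_0=O_P(p^{-1/2}+\epsilon\Lambda),\qquad(\sigma^*)^2-\sigma_0^2=(c_p^2+o_P(1))\delta+O_P(p^{-1/2}).$$
In Regions II–IV we have $\epsilon\Lambda=o(\min\{\delta,1\})$. There, w.h.p., the useful features occupy the first $s_0$ ranks, and their corrected scores are at least $c\min\{\Lambda,\epsilon^{-1/2}\}$. By Lemma 3.1(a), these ranks are not admissible. This proves $\hat S\supset S$.

For $j=s_0+i$ with $i\ge1$, put $u_j=\bar G(\phi_{(j)})$. These are the order statistics of $p-s_0$ uniform variables. So we may write $u_j=\Gamma_i/\Gamma_{p-s_0+1}$, where $\Gamma_i$ is a sum of $i$ standard exponentials. Uniformly in $j$, w.h.p. $|i-\Gamma_i|\le L_p\sqrt i$, and
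$$u_j=O_P(j/p),\qquad j-pu_j=s_0+(i-\Gamma_i)+O_P(j/\sqrt p).$$

**The correction in Regions I–III.** Put $\delta'=\delta+p^{-1/2}$. In these regions $\sqrt p\,\delta\le\max(1,b)\le p^{1/4}$, so $\delta'\le2p^{-1/4}$. For $s_0<j<p/2$, w.h.p. both $\phi_{(j)}$ and $a(\phi_{(j)})$ lie in $[t_\infty/2,\log p]$. Their distance is $h_j=O_P(\delta')(1+\phi_{(j)})$.

By Lemma 3.1(b), the difference $d_j=|\pi_{(j)}-u_j|$ satisfies $d_j\le Ch_j(u_j+d_j)^{3/4}+Cp^{-10}$. Young's inequality then gives
$$d_j\le C(h_ju_j^{3/4}+h_j^4+p^{-10}).$$
By Lemma 3.1(a), $(1+\phi_{(j)})u_j^{3/4}\le Cu_j^{2/3}$. Also $h_j^4=o_P(\delta'p^{-2/3})$. Hence $d_j=O_P(\delta')(j/p)^{2/3}$, and uniformly for $s_0<j<p/2$,
$$D_j=s_0+(i-\Gamma_i)+O_P(1+\sqrt p\,\delta)\,\sqrt j\,(j/p)^{1/6}.\tag{A.7}$$

**Region II.** Here $b\ge p^c(1+\sqrt p\,\delta)$. By (A.7), $HC_j=H(j,s_0)+o_P(b)$ uniformly. At $j=2s_0$ we have $\pi_{(j)}\sim s/p$, so this rank is admissible, and $H(j,s_0)\sim b$. For $j\ge4s\sqrt n$ we have $H(j,s_0)\le(\frac12+o(1))b$. This proves (b).

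**Regions I and III.** Here $s_0\le\sqrt n\,p^{-c}$ and $\sqrt p\,\delta\le1$. Fix a small $\eta>0$. For $s_0<j\le p^{\theta-\eta}$, (A.7) gives $D_j^+=o_P(\sqrt n)$, so $HC_j\le o_P(1)$.

By [15], we can construct a Brownian motion $\mathbb B$ with $\max_{i\le p}|i-\Gamma_i-\mathbb B(i)|=O_P(\log p)$. Let $\mathbb O(t)=e^{-t/2}\mathbb B(e^t)$ be the associated stationary Ornstein–Uhlenbeck process. By (A.7) and the modulus of continuity of $\mathbb B$, uniformly for $p^{\theta-\eta}\le j<p/2$,
$$D_j/\sqrt j=\mathbb O(\log j)+O_P\big(p^{-c}+(j/p)^{1/6}\big).\tag{A.8}$$
W.h.p. all these ranks are admissible. We always have $HC_j\le D_j^+/\sqrt j$. For $j\ge p^{\theta+\eta}$, we also have $HC_j=D_j/\sqrt j+O_P(p^{-c})$.

Put $T=\log p$, $A_T=\sqrt{2\log T}$ and $B_T=A_T+(\log\log T-\log4\pi)/(2A_T)$. The Darling–Erdős theorem [3] states that $A_T(\max_{[0,T]}\mathbb O-B_T)$ has limiting CDF $\exp(-e^{-x})$. For an interval of length $\lambda T$, the limit under the same normalization is therefore $\exp(-\lambda e^{-x})$. The maxima over adjacent intervals are asymptotically independent, because $\mathbb O$ is strongly mixing and deleting gaps of length $\sqrt T$ does not change them w.h.p.

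The ranks $j>p/T^6$ correspond to an interval of length at most $6\log T$. There $HC_j\le O_P(\sqrt{\log\log T})$, so these ranks do not compete. For the remaining ranks, the error in (A.8) is $O_P(1/T)=o_P(1/A_T)$. Restricting $\mathbb O$ to the points $\log j$ changes its maxima by only $O_P(p^{-c})$.

Fix $v\in(\theta+\eta,1)$ and consider the intervals
$$[(\theta-\eta)T,(\theta+\eta)T],\qquad[(\theta+\eta)T,vT],\qquad[vT,T-6\log T].$$
In the limit, each carries the largest maximum with probability proportional to its length, and the lead is of order $1/A_T$. It follows that
$$\liminf P(\hat m\le p^v)\ge\frac{v-\theta-\eta}{1-\theta+\eta},\qquad\liminf P(\hat m>p^v)\ge\frac{1-v}{1-\theta+\eta}.$$
Letting $\eta\to0$ proves (a).

**Region IV.** Put $\bar\delta=\min\{\delta,1\}$ and $\kappa=1-\sigma_0/\sigma^*$. In this region $\sqrt p\,\bar\delta\ge p^c\max(1,b)$. By the preliminaries, $\kappa\ge c\bar\delta$ w.h.p. and $\mu^*-\mu_0=o_P(\bar\delta)$. Moreover,
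$$a(t)-t=-\kappa(t-\mu^*)-(\mu^*-\mu_0).$$
Using Lemma 3.1(a), choose $t_\infty<t_1<t_2<\mu_\infty$. Then, for some $c_1>0$, w.h.p.
$$a(t)\le t\ \text{ for }t\ge\mu_\infty+1,\qquad a(t)\ge t+c_1\bar\delta\ \text{ for }t\le t_2.$$

Let $c_0=\{1-G_\infty(\mu_\infty+1)\}/2$. W.h.p., every $j$ with $s_0<j\le c_0p$ has $\phi_{(j)}\ge\mu_\infty+1$, and so $\pi_{(j)}\ge u_j$. For these ranks $D_j\le s_0+L_p\sqrt j$, which gives
$$HC_j\le2b+L_p.\tag{A.9}$$

It remains to find an admissible rank with a larger score. Cover $[t_1,t_2]$ by $O(1/\bar\delta)$ intervals of length $c_1\bar\delta$. Since $G_\infty(t_2)>G_\infty(t_1)$, there is a nonrandom $t_*\in[t_1,t_2]$ with
$$\bar G(t_*)-\bar G(t_*+c_1\bar\delta)\ge c_2\bar\delta.$$
Let $j_*=\#\{j:\phi_j>t_*\}=p\bar G(t_*)+O_P(\sqrt p)$. W.h.p. $j_*<p/2$, because $t_1>t_\infty$. Also $\phi_{(j_*)}\le\mu^*$ w.h.p., because $G_\infty$ charges $(t_2,\mu_\infty)$. Hence $\pi_{(j_*)}\ge\bar G(\mu_0)\ge c$, and $j_*$ is admissible.

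Since $\phi_{(j_*)}>t_*$, we have $\pi_{(j_*)}\le\bar G(t_*)-c_2\bar\delta$. So w.h.p. $D_{j_*}\ge c_2p\bar\delta/2$, and
$$HC_{j_*}\ge c\min\{\sqrt p\,\bar\delta,\ \sqrt{p\bar\delta}\;n^{-1/4}\}.$$
The first term exceeds $\max(1,b)$ by a power of $p$. The second is at least $(p/n)^{1/4}$, which does the same because $\beta>1/2$ and $\theta<1$. Comparison with (A.9) proves (c). ∎
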